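\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\title{Hiding Weak Distribution Shifts via Re-Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the displacement interpolation model of Hur and Liang, each individual travels a fraction $\epsilon$ of the way from $X\sim P$ to $Y\sim Q$, and ranks are preserved. We ask what can be detected when ranks may change, so that the coupling of $X$ and $Y$ is unknown. Under their assumptions on $P$ and $Q$, there are three regimes. If $Q$ dominates $P$ in the convex order, no sample size suffices: for every small $\epsilon$, some coupling gives $(1-\epsilon)X+\epsilon Y$ \emph{exactly} the law $P$. This property characterizes the convex order. If the support of $Q$ is a nondegenerate interval that does not cover the support of $P$, the detection boundary is $n^{-1}$. If it covers the support of $P$ and the order fails, the boundary is $n^{-1/2}$, and we determine the limiting minimax error through a transport problem that minimizes Fisher information over couplings. The error formula holds in every dimension, as does exact undetectability under a strict convex order.
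\end{abstract}

\tableofcontents

\section{Introduction}

A goodness-of-fit test is judged by how small a departure from the null distribution $P$ it can detect. For applications in which every individual responds a little to a policy, \citet{HL} model the departure by displacement interpolation toward a target $Q$. With $F,G$ the distribution functions of $P,Q$ and $T=G^{-1}\circ F$, their problem is
\begin{equation}\label{eq:HL}
H_0: X_1,\dots,X_n\overset{\mathrm{i.i.d.}}{\sim}P
\quad\text{vs.}\quad
H_1: X_1,\dots,X_n\overset{\mathrm{i.i.d.}}{\sim}((1-\epsilon)\mathrm{Id}+\epsilon T)_\#P.
\end{equation}
They show that a test based on the Wasserstein distance has a phase transition at $\epsilon\asymp n^{-1/2}$, and they compute its limiting errors.

Two hypotheses are combined in \eqref{eq:HL}. The first is that an individual at $X$ has covered a fraction $\epsilon$ of the way to a destination $Y\sim Q$. The second is that $Y=T(X)$, so that nobody overtakes anybody else. The second is doubtful whenever responses depend on characteristics other than $X$. One might hope that it is at least a conservative choice, since $T$ moves the population as little as possible.

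This paper asks how well the shift can be hidden when individuals may change ranks. It turns out that it can often be hidden completely. We determine when this happens, and we find the best possible power when it does not.

\subsection{Displacement interpolation and couplings}

Let $\Pi(P,Q)$ be the set of couplings of $P$ and $Q$. For $\epsilon\in(0,1)$, define
\[
\cA_\epsilon:=\bigl\{\mathrm{Law}((1-\epsilon)X+\epsilon Y):\mathrm{Law}(X,Y)\in\Pi(P,Q)\bigr\}.
\]
The alternative in \eqref{eq:HL} is one element of $\cA_\epsilon$. Under every coupling, the root mean square movement of an individual is at least $\epsilon W_2(P,Q)$. These movements can nevertheless cancel in the histogram. For instance, take $P=N(0,1)$ and $Q=N(0,\sigma^2)$ with $\sigma>1$ and $\epsilon\le 2/(1+\sigma)$. If $(X,Y)$ is Gaussian with correlation $\frac{2-\epsilon-\epsilon\sigma^2}{2(1-\epsilon)\sigma}$, then $(1-\epsilon)X+\epsilon Y\sim N(0,1)$. In this example only a variance has to be matched. We will see that the cancellation does not depend on any parametric structure.

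\subsection{Problem description}

We replace \eqref{eq:HL} by the composite problem
\begin{equation}\label{eq:problem}
H_0: X_1,\dots,X_n\overset{\mathrm{i.i.d.}}{\sim}P
\quad\text{vs.}\quad
H_1: X_1,\dots,X_n\overset{\mathrm{i.i.d.}}{\sim}R\ \text{ for some }R\in\cA_\epsilon.
\end{equation}
Fix a level $\alpha\in(0,1)$. Our object is the minimax Type II error
\[
\beta_n(\epsilon):=\inf_{\phi:\ \E_P\phi\le\alpha}\ \sup_{R\in\cA_\epsilon}\E_R[1-\phi],
\]
where $\phi$ ranges over all randomized tests based on $n$ observations.

\subsection{Related literature}

\paragraph{Heterogeneous responses and robust testing}
The role of rank preservation in program evaluation is examined by \citet{HSC}, who bound the distribution of individual effects given two marginals. Minimum Fisher information and least favorable distributions go back to \citet{Huber} and \citet{HS}, for contamination neighborhoods and capacities. Transport costs that depend on a coupling only through $\E[Y\mid X]$, as our information does, are closely tied to the convex order \citep{GJ}. We know of no earlier work on \eqref{eq:problem}.

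\paragraph{Sums with given marginals}
The set $\cA_\epsilon$ is an aggregation set \citep{BJW,MW}, and $P\in\cA_\epsilon$ says that the laws of $(1-\epsilon)X$, $\epsilon Y$ and $-X$ are jointly mixable. Exact criteria for such statements are scarce; see the survey of \citet{Wang}. \citet{WW} give criteria under shape constraints, such as monotone densities. \citet{MW} show that laws of averages of many variables with a common marginal approximately fill out a convex-order set. \citet{MWW} make this exact for three or more uniform variables, and find an integrality obstruction for two. Our criterion is exact and has no shape constraint on either density. Its proof borrows the description of extreme mean-preserving spreads of \citet{KMS}, and the shadow of \citet{BJ} in the form given by \citet{BHN}.

\paragraph{Notation}
We identify a measure with its Lebesgue density when it has one, and $\mu\le\nu$ means that $\nu-\mu$ is a nonnegative measure. For compactly supported finite measures, the convex order $\mu\preceq\nu$ means $\int\varphi\dd\mu\le\int\varphi\dd\nu$ for all convex $\varphi\colon\R^d\to\R$. By the theorem of \citet{Strassen}, $P\preceq Q$ if and only if some coupling satisfies $\E[Y\mid X]=X$. The closed $r$-neighborhood of a set $K$ is $K^r$. The standard normal distribution function is $\Phi$, and $z_\alpha:=\Phi^{-1}(1-\alpha)$. Constants $C$ may change from line to line.

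\section{Main Results}

\paragraph{Testing procedure}
We first attach an information to the pair $(P,Q)$. The definition makes sense for compactly supported distributions on $\R^d$.

\begin{definition}
A coupling $\pi\in\Pi(P,Q)$ has \emph{score} $s\in L^2(P)$ if
\[
L_\pi(u):=\int\nabla u(x)\cdot(y-x)\dd\pi(x,y)=\int us\dd P\qquad\forall u\in C^\infty(\R^d).
\]
The \emph{least information} $\cI(P,Q)\in[0,\infty]$ is the infimum of $\int s^2\dd P$ over all couplings that have a score. We also write $D(u):=\min_{\pi\in\Pi(P,Q)}L_\pi(u)$.
\end{definition}

Thus $D(u)$, the value of an ordinary optimal transport problem, is the rate at which the mean of $u$ is guaranteed to grow. At the scale $n^{-1/2}$, our procedure chooses $u$ to nearly maximize $D(u)/\sqrt{\Var_P(u)}$ and rejects for large values of $\sum_iu(X_i)$.

\paragraph{Asymptotic phase transition}
The conditions on $P$ and $Q$ in our main result are those of \citet[Theorem 1]{HL}. They make the support of $Q$ a compact interval, which we call $I_G$.

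\begin{theorem}\label{thm:main}
Let $P$ have a density $f$ that is continuous and positive on a compact interval $I_F$ and vanishes elsewhere. Let $G^{-1}$ be bounded and $G^{-1}\circ F$ be Lipschitz, and let $\epsilon_n\to0$.
\begin{itemize}
\item[(i)] If $P\preceq Q$, there is $\epsilon_0>0$ such that $P\in\cA_\epsilon$ for all $\epsilon\le\epsilon_0$. Hence
\[
\beta_n(\epsilon)=1-\alpha\qquad\text{for all }n\text{ and all }\epsilon\le\epsilon_0.
\]
Conversely, if $P\in\cA_\epsilon$ for a single $\epsilon\in(0,1)$, then $P\preceq Q$.
\item[(ii)] If $P\not\preceq Q$ and $I_F\subset I_G$, then $0<\cI(P,Q)<\infty$, and $n^{1/2}\epsilon_n\to\gamma\in[0,\infty]$ implies
\begin{equation}\label{eq:limit}
\beta_n(\epsilon_n)\to\Phi\bigl(z_\alpha-\gamma\sqrt{\cI(P,Q)}\bigr).
\end{equation}
\item[(iii)] If $I_F\not\subset I_G$, then $\beta_n(\epsilon_n)\to0$ when $n\epsilon_n\to\infty$. If moreover $Q$ is not a point mass, then $\beta_n(\epsilon_n)\to1-\alpha$ when $n\epsilon_n\to0$.
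\end{itemize}
\end{theorem}

\begin{remark}
Part (i) is a stationary counterpart of Strassen's theorem. A coupling that puts $P$ in $\cA_\epsilon$ defines a stationary Markov chain $X_k=(1-\epsilon)X_{k-1}+\epsilon Y_k$. So $P\preceq Q$ if and only if, for all small $\epsilon$, $P$ is the law of the exponentially weighted average $\epsilon\sum_{k\ge0}(1-\epsilon)^kY_{-k}$ of some stationary sequence with marginal $Q$.
\end{remark}

\paragraph{Higher dimensions}
Two of the ingredients of Theorem \ref{thm:main} hold in $\R^d$.

\begin{assumption}\label{a:main}
$P$ has a density $f$ that is continuous and positive on a compact convex set $K\subset\R^d$ and vanishes elsewhere, and $Q$ has compact support.
\end{assumption}

\begin{theorem}[Minimax error]\label{thm:minimax}
Under Assumption \ref{a:main}, suppose $Q\ge c\one_K$ for some $c>0$. Then $\cI(P,Q)$ is finite, and it vanishes if and only if $P\preceq Q$. If $\epsilon_n\to0$ and $n^{1/2}\epsilon_n\to\gamma$, then \eqref{eq:limit} holds for $\gamma\in[0,\infty)$, and also for $\gamma=\infty$ when $\cI(P,Q)>0$.
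\end{theorem}

\begin{theorem}[Exact undetectability]\label{thm:strict}
Under Assumption \ref{a:main}, suppose $Q\ge c\one_{K^{2r}}$ for some $c,r>0$. Suppose that $P\preceq Q$, with $\int\varphi\dd P<\int\varphi\dd Q$ for every convex $\varphi$ that is not affine on $K$. Then $P\in\cA_\epsilon$ for all sufficiently small $\epsilon$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:strict} applies when $Q$ is a dilation of $P$ about its mean by any factor greater than one. It also applies to every nontrivial mixture of such a dilation with a compactly supported $Q'\succeq P$. The next section explains the constructions, and the proofs are in Appendix \ref{sec:proofs}.
\end{remark}

\section{Asymptotic Analysis}

\subsection{Preliminaries}

A \emph{plan} is a compactly supported finite measure on $\R^d\times\R^d$. Its \emph{source}, \emph{target} and \emph{outcome} are its images under $x$, $y$ and $(1-\epsilon)x+\epsilon y$. For a given $\epsilon$, we call a pair $(\mu,\nu)$ \emph{invisible} if some plan has source $\mu$, target $\nu$ and outcome $\mu$. Thus $P\in\cA_\epsilon$ means that $(P,Q)$ is invisible.

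The pair $(\mu,\mu)$ is invisible, because the mass can stay put. Invisibility is preserved by sums, positive multiples, affine changes of variables, and weak limits within a compact set. In particular, results about probability measures apply to finite measures after normalization. If $(\mu,\nu)$ is invisible and $\varphi$ is convex, then $\int\varphi\dd\mu\le(1-\epsilon)\int\varphi\dd\mu+\epsilon\int\varphi\dd\nu$. Therefore
\begin{equation}\label{eq:necessary}
(\mu,\nu)\text{ invisible}\quad\Longrightarrow\quad\mu\preceq\nu,
\end{equation}
and the two measures have the same mass and mean.

On the line, put $V_\mu(t):=\int(t-y)_+\dd\mu(y)$, so that $V_\mu''=\mu$. Recall that $\mu\preceq\nu$ if and only if the \emph{potential} $V_\nu-V_\mu$ is nonnegative and vanishes for large $t$.

The following duality shows that our test statistics can extract the least information.

\begin{lemma}\label{lem:dual}
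Under Assumption \ref{a:main}, $\cI(P,Q)=\sup_u D(u)_+^2/\Var_P(u)$, where $u$ ranges over smooth functions that are not constant on $K$. If $\cI(P,Q)$ is finite, some coupling attains it. It vanishes if and only if $P\preceq Q$.
\end{lemma}

\subsection{Exact constructions on an interval}

In this subsection $P$ has a continuous positive density $f$ on $[0,1]$. The basic step is that the mass of any subinterval can head almost entirely for the two endpoints without changing its distribution.

\begin{lemma}\label{lem:block}
For each $\delta>0$ there is $\epsilon_0>0$ with the following property. For all $\epsilon\le\epsilon_0$ and all $[a,b]\subset[0,1]$, there is a measure $\nu$ on $[a,b]$ such that $(P|_{[a,b]},\nu)$ is invisible and $\nu\le\delta P$ on $(a,b)$. If $f$ is constant and $1/\epsilon\in\{2,3,\dots\}$, there is such a $\nu$ that vanishes on $(a,b)$.
\end{lemma}

Let $\cM$ be the set of probability measures $Q\succeq P$ on $[0,1]$. For a finite set $A$ with $\{0,1\}\subset A\subset[0,1]$, let $\mu^A$ be obtained from $\mu$ by sending the mass between consecutive points of $A$ to those two points, preserving its mean. On $[0,1]$, the function $V_{\mu^A}$ interpolates $V_\mu$ linearly at $A$, and $\mu\preceq\mu^A$. The next lemma is a form of the extreme point theorem of \citet{KMS}; we include a short proof.

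\begin{lemma}\label{lem:extreme}
$\cM$ is the weakly closed convex hull of the measures $P^A$.
\end{lemma}

Together, the two lemmas hide any $Q\in\cM$ up to a small error. That error is again a pair in convex order, so it can be treated in the same way. Summing a geometric series gives an exact statement.

\begin{proposition}\label{prop:interval}
For each $\delta\in(0,1)$ there is $\epsilon_0=\epsilon_0(f,\delta)>0$ such that $(P,Q)$ is invisible for all $\epsilon\le\epsilon_0$ and all $Q\in\cM$ with $Q\ge\delta P$. If $P$ is uniform and $1/\epsilon\in\{2,3,\dots\}$, then $(P,Q)$ is invisible for every $Q\in\cM$.
\end{proposition}

\subsection{Least favorable alternatives}

We return to Assumption \ref{a:main} and translate so that $0$ is an interior point of $K$. A coupling with a small score need not have an outcome close to $P$ in total variation, since it may be rough and may push mass out of $K$. We therefore smooth it, and then repair its marginals.

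Fix a ball $B$ and a smooth probability density $\rho$ supported in $K/2$. Let $X\sim P$ and $Y\in B$ be jointly distributed, and let $Z\sim\rho$ be independent of them. For $\tau\in(0,1/2]$, put $X_\tau:=(1-\tau)X+\tau Z$, and let $p_t$ be the density of $(1-t)X_\tau+tY$.

\begin{lemma}\label{lem:smooth}
There is a vector field $q_t$ with $\partial_tp_t+\operatorname{div}q_t=0$ such that the following hold.
\begin{itemize}
\item[(i)] For $0\le t\le t_0(\tau)$, both $p_t$ and $q_t$ are supported in $K$ and are smooth jointly in time and space. Neither $t_0$ nor the bounds on the derivatives depend on the joint law of $(X,Y)$.
\item[(ii)] If $\E[Y\mid X]=X$, then $|q_0|\le C\tau$, where $C$ depends only on $P$.
\item[(iii)] If the law of $(X,Y)$ has score $s$, then $\partial_tp_t|_{t=0}\to sf$ in $L^2(\mathrm{d}x)$ as $\tau\to0$.
\end{itemize}
\end{lemma}

There are two ways to make the repair. The first keeps the target exact and perturbs the outcome slightly. It gives the lower bound in Theorem \ref{thm:minimax}.

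\begin{proposition}\label{prop:lf}
Under the conditions of Theorem \ref{thm:minimax}, $\cI(P,Q)<\infty$. For each $\delta>0$ there are functions $s_\epsilon$, defined and uniformly bounded for small $\epsilon$, such that
\[
(1+\epsilon s_\epsilon)P\in\cA_\epsilon\qquad\text{and}\qquad\int s_\epsilon^2\dd P\le\cI(P,Q)+\delta.
\]
\end{proposition}

The second keeps the outcome exact and perturbs the target slightly. Another geometric series then gives Theorem \ref{thm:strict}.

\begin{lemma}\label{lem:repair}
For each $r>0$ there is $C_0=C_0(K,r)$ with the following property. Given $\eta\in(0,1)$ and a ball $B$, there is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all $Q'\succeq P$ supported in $B$, the pair $(P,(1-\eta)Q'+e)$ is invisible for some function $e$ with $0\le e\le C_0\eta\one_{K^r}$.
\end{lemma}

\section{Examples}

We first identify when rank preservation is in fact a conservative choice.

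\begin{proposition}\label{prop:concave}
In the setting of Theorem \ref{thm:main}, suppose that $I_F=I_G=[0,1]$, that $f$ is Lipschitz on $[0,1]$, and that $T$ is bi-Lipschitz. The monotone coupling has score $s_T=-(f\cdot(T-\mathrm{Id}))'/f$. It attains $\cI(P,Q)$ if and only if $s_T$ agrees almost everywhere with a concave function.
\end{proposition}

In the following examples $P=\mathrm{Unif}[0,1]$.

\paragraph{Example I}
Let $T(x)=x+ax(1-x)$ with $0<|a|<1$. The score $a(2x-1)$ is concave, so the monotone coupling is least favorable and $\cI(P,Q)=a^2/3$.

\paragraph{Example II}
\citet{HL} simulate $T(x)=x+\frac{p}{2\pi}\sin(2\pi x)$ with $0<p<1$. Here $Q\preceq P$ and $Q\ne P$, so Theorem \ref{thm:main}(ii) applies. The score $-p\cos(2\pi x)$ is not concave, so $0<\cI(P,Q)<p^2/2$. Replacing $p$ by $-p$ changes neither $W_2(P,Q)$ nor the information of the monotone coupling. It does give $P\preceq Q$, and the shift can then be hidden completely.

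\paragraph{Example III}
\citet{HL} also discuss $Q=\frac12\delta_0+\frac12\delta_1$, for which displacement interpolation opens a gap of length $\epsilon$. For this target,
\[
P\in\cA_\epsilon\quad\Longleftrightarrow\quad 1/\epsilon\text{ is an integer}.
\]
Sufficiency follows from Proposition \ref{prop:interval}. For necessity, put $k=1/\epsilon$ and suppose $X'=(1-\epsilon)X+\epsilon Y$ is uniform. Since $kX'-(k-1)X=Y$ is an integer, $\E e^{2\pi ikX'}=\E e^{2\pi i(k-1)X}$. This reads $(e^{2\pi ik}-1)/k=(e^{2\pi ik}-1)/(k-1)$, which forces $e^{2\pi ik}=1$. The obstruction is analogous to that of \citet{MWW}. It shows that the Lipschitz condition cannot be dropped from Theorem \ref{thm:main}(i).

\section{Discussion}

\paragraph{Comparison with the Wasserstein test}
The tests that approach \eqref{eq:limit} use $Q$. The unweighted test of \citet{HL} does not: it rejects when $nW_2^2(P_n,P)$ exceeds a constant, where $P_n$ is the empirical measure. That test still has the optimal rate in case (ii). Indeed, take a smooth Lipschitz $u$ with $D(u)>0$. Uniformly over $\cA_\epsilon$,
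\[
\mathrm{Lip}(u)\,W_2(P_n,P)\ge\int u\dd(P_n-P)\ge\epsilon D(u)-C\epsilon^2-O_{\mathbb P}(n^{-1/2}).
\]

\paragraph{Observing two dates}
The coupling that hides a shift with $P\ne Q$ must depend on $\epsilon$. For a fixed coupling, $m(t):=\E|(1-t)X+tY|^2$ satisfies
\[
m(2\epsilon)-2m(\epsilon)+m(0)=2\epsilon^2\,\E|Y-X|^2\ge2\epsilon^2W_2^2(P,Q).
\]
So samples taken at both times $\epsilon$ and $2\epsilon$ reveal the shift once $n^{1/4}\epsilon\to\infty$, even in cases where one sample never can.

\paragraph{Remaining assumptions}
For $d\ge2$ and $P\preceq Q$ with only $Q\ge c\one_K$, we have shown that the shift is undetectable at the scale $n^{-1/2}$. We do not know whether it can always be hidden exactly. We have not treated unbounded supports.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:dual}}
\begin{proof}
By the Riesz representation theorem, $\sup_u\{2L_\pi(u)-\Var_P(u)\}$ equals $\int s^2\dd P$ if $\pi$ has score $s$, and is infinite otherwise. The expression in braces is concave and continuous in $u$. It is affine and continuous in $\pi$, which ranges over the weakly compact convex set $\Pi(P,Q)$. Hence the infimum over $\pi$ is attained, and the minimax theorem \citep{Sion} gives
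\[
\cI(P,Q)=\sup_u\{2D(u)-\Var_P(u)\}.
\]
Optimizing over positive multiples of $u$ gives the stated formula.

If $P\preceq Q$, a martingale coupling has score $0$. Conversely, if $\pi$ has score $0$, then $\int u\dd(Q-P)\ge L_\pi(u)=0$ for every smooth convex $u$, so $P\preceq Q$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:block}}
\begin{proof}
We rescale $[a,b]$ to $[0,1]$. The function $f(a+(b-a)\,\cdot)$ obeys the bounds of $f$ and its modulus of continuity $\omega$. It is therefore enough to treat $[a,b]=[0,1]$, with $\epsilon_0$ depending only on these data and $\delta$.

\textbf{Step 1: constant density.} Let $\epsilon\le1/2$ and $J=[w_0,w_m]\subset[0,1]$, where $w_i=w_0+i\epsilon$ and $m\ge1$. Put $v_i=w_i/(1-\epsilon)$ for $0\le i<m$. Then $w_i\le v_i\le w_{i+1}$, the second inequality being equivalent to $w_{i+1}\le1$. The points $v_i$ and the points $w_i$ define two partitions of $J$.

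Draw $W$ uniformly from $J$ and, independently, $\xi$ uniformly from $[0,1]$. Let $X$ be the point at relative position $\xi$ in the $v$-cell containing $W$. Let $X'$ be the point at relative position $\xi$ in the $w$-cell containing $W$. Both are uniform on $J$. Put $Y=(X'-(1-\epsilon)X)/\epsilon$. There are three kinds of $v$-cell.
\begin{itemize}
\item On $[v_{i-1},v_i]$ we have $(1-\epsilon)X=w_{i-1}+\epsilon\xi$, while $X'$ is $w_{i-1}+\epsilon\xi$ or $w_i+\epsilon\xi$. Thus $Y\in\{0,1\}$.
\item The cell $[w_0,v_0]$ has length $\epsilon w_0/(1-\epsilon)$. On it, $Y$ runs affinely in $\xi$ from $w_0$ to $1$.
\item The cell $[v_{m-1},w_m]$ has length $\epsilon(1-w_m)/(1-\epsilon)$. On it, $Y$ runs affinely in $\xi$ from $0$ to $w_m$.
\end{itemize}
So $\nu_J:=|J|\,\mathrm{Law}(Y)$ is a measure on $[0,1]$ with density at most $4\epsilon/|J|$ on $(0,1)$, and $(\one_J,\nu_J)$ is invisible. When $J=[0,1]$, the two end cells have length zero. This proves the last assertion of the lemma.

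\textbf{Step 2: general density.} Choose an integer $N$ with $\omega(1/N)\le\frac{\delta}{2}\min f$. Let $\epsilon\le1/(8N)$ and $k=\lfloor1/(2\epsilon)\rfloor$. Cut each of $[0,k\epsilon]$ and $[1-k\epsilon,1]$ into $N$ intervals whose lengths are multiples of $\epsilon$ and lie in $[1/(4N),1/N]$. Apply Step 1 to each of them.

The remaining central interval has length less than $2\epsilon$. Cut it into eight equal pieces. On each piece, let $x'$ be the reflection of $x$ about the midpoint of that piece, and let $y=x+(x'-x)/\epsilon$. The reflection preserves Lebesgue measure. The point $y$ lies within $1/4$ of the midpoint, hence in $[0,1]$, and the target has density $\epsilon/(2-\epsilon)\le\epsilon$.

Multiply each of these $2N+8$ plans by the minimum of $f$ on its interval, and let the rest of $f$ stay put. On $(0,1)$, the total target has density at most $\omega(1/N)+(32N^2+8)\epsilon\max f$. This is at most $\delta\min f$ for small $\epsilon$.
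\end{proof}

\subsection{Proof of Lemma \ref{lem:extreme}}
\begin{proof}
The set $\cM$ is convex and closed, and it contains every $P^A$. If $Q\in\cM$, then $Q^{A_0}\in\cM$, and $Q^{A_0}\to Q$ as the mesh of $A_0=\{0=t_0<\dots<t_m=1\}$ tends to zero. It thus suffices to treat the elements of $\cM$ supported on $A_0$.

These correspond to the functions $V$ on $[0,1]$ that are linear between the $t_i$, agree with $V_P$ at $0$ and $1$, and satisfy two constraints for each $1\le i<m$: the slope does not decrease at $t_i$, and $V(t_i)\ge V_P(t_i)$. Such functions form a polytope in $\R^{m-1}$. Since $V\ge V_P$ and $V_P$ is strictly convex, the two constraints at $t_i$ cannot both be equalities. A vertex has at least $m-1$ equalities, so it has exactly one at each $t_i$. It is therefore the linear interpolation of $V_P$ at some $A\subset A_0$, and it corresponds to $P^A$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:interval}}
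\begin{proof}
Take $\epsilon_0$ from Lemma \ref{lem:block} and fix $\epsilon\le\epsilon_0$. We claim that every $Q'\in\cM$ admits a probability measure $\nu$ on $[0,1]$ such that
\begin{equation}\label{eq:step}
(P,\nu)\text{ is invisible},\qquad\nu\preceq Q',\qquad\nu\le Q'+\delta P.
\end{equation}
The set of such $Q'$ is convex and weakly closed, so by Lemma \ref{lem:extreme} we may assume $Q'=P^A$. Let $\nu$ be the sum of the measures that Lemma \ref{lem:block} provides on the intervals between consecutive points of $A$. Each summand has the mass and mean of $P$ on its interval, so $\nu^A=P^A$. It follows that $\nu\preceq P^A$ and $\nu|_A\le P^A$. Off $A$ we have $\nu\le\delta P$. This proves \eqref{eq:step}.

Now let $Q\in\cM$ satisfy $Q\ge\delta P$, and put $Q_0=(Q-\delta P)/(1-\delta)\in\cM$. Given $Q_k\in\cM$, choose $\nu_k$ by \eqref{eq:step} and set
\[
Q_{k+1}:=P+\delta^{-1}(Q_k-\nu_k).
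\]
This measure is nonnegative by the third property in \eqref{eq:step}, and $Q_{k+1}\succeq P$ by the second. So $Q_{k+1}\in\cM$. Since $\nu_k=Q_k-\delta Q_{k+1}+\delta P$, the following sum telescopes:
\[
\sum_{k\ge0}(1-\delta)\delta^k\nu_k=(1-\delta)Q_0+\delta P=Q.
\]
Hence $(P,Q)$ is a mixture of invisible pairs, and so is invisible.

If $P$ is uniform and $1/\epsilon$ is an integer, every $(P,P^A)$ is invisible by Lemma \ref{lem:block}. Lemma \ref{lem:extreme} then gives the last assertion.
\end{proof}

\subsection{Proof of Lemma \ref{lem:smooth}}
\begin{proof}
For a function $g$ on $K$, extended by zero, define
\[
S_\tau g(w):=(1-\tau)^{-d}\int g\Bigl(\frac{w-\tau z}{1-\tau}\Bigr)\rho(z)\dd z=\int\tau^{-d}\rho\Bigl(x+\frac{w-x}{\tau}\Bigr)g(x)\dd x,
\]
so that $p_0=S_\tau f$. We record a consequence of the first formula. There is $C_1=C_1(K)$ such that, for every $g$ that is continuous and nonnegative on $K$, there are numbers $e_\tau\to0$ with
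\begin{equation}\label{eq:S}
S_\tau g\le g+e_\tau\ \text{ on }K,\qquad|S_\tau g-g|\le e_\tau\ \text{ on }(1-C_1\tau)K.
\end{equation}

Define $q_t$ by $\int\psi\cdot q_t=\E[\psi((1-t)X_\tau+tY)\cdot(Y-X_\tau)]$ for smooth vector fields $\psi$. The continuity equation follows by differentiating $\E u((1-t)X_\tau+tY)$. Explicitly,
\[
p_t(w)=\E k_t,\qquad q_t(w)=\E\Bigl[k_t\frac{Y-w}{1-t}\Bigr],\qquad k_t:=\frac{1}{((1-t)\tau)^d}\,\rho\Bigl(\frac{w-tY-(1-t)(1-\tau)X}{(1-t)\tau}\Bigr).
\]
These formulas and $X_\tau\in(1-\tau/2)K$ give (i).

Next, $Y-X_\tau=(Y-X)+\tau(X-Z)$. For a martingale, the first term does not contribute to $q_0$. So $|q_0|\le\tau\operatorname{diam}(K)p_0$, which gives (ii).

For (iii), use the same decomposition in $\E[\nabla u(X_\tau)\cdot(Y-X_\tau)]$. Apply the definition of the score to $x\mapsto u((1-\tau)x+\tau z)$, and note that $\partial_\tau X_\tau=Z-X$. This yields
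\[
\partial_tp_t|_{t=0}=(1-\tau)^{-1}S_\tau(sf)-\tau\partial_\tau S_\tau f.
\]
The kernels of $S_\tau$ and $\tau\partial_\tau S_\tau$ are bounded by $C\tau^{-d}\one\{|w-x|\le C\tau\}$, so these operators are uniformly bounded on $L^2(K)$. On smooth functions supported in the interior of $K$, they converge to the identity and to zero, respectively. By density, the same holds on $L^2(K)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lf}}
\begin{proof}
Decrease $c$ so that also $f\ge c$ on $K$. Let $\|x\|_K:=\inf\{a>0:x\in aK\}$, and define the boundary layer $\Lambda_t:=\{1-t\le\|x\|_K\le1\}$.

\textbf{Step 1: spreading a boundary layer.} Let $M\ge1$ and $Mt\le1/4$. Let $h\colon K\to[0,A]$ be $A/t$-Lipschitz and vanish off $\Lambda_t$. We construct a plan with source $h$ whose target $\nu$ and outcome $h^\epsilon$ satisfy, for $\epsilon\le1/(2M)$,
\begin{equation}\label{eq:layer}
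\nu\le\frac{2^dA}{M}\one_K,\qquad|h^\epsilon-h|\le CAM\epsilon\,\one_{\Lambda_{2t}}.
\end{equation}
Put $\Psi_\theta(x)=(1-\theta(1-\|x\|_K))x$ and send $x$ to $y=\Psi_M(x)$. Then $(1-\epsilon)x+\epsilon y=\Psi_{\epsilon M}(x)$. The map $\Psi_\theta$ is radial, and its Jacobian at $\|x\|_K=a$ is
\[
(1-\theta(1-a))^{d-1}(1+\theta(2a-1)).
\]
For $\theta=M$, it maps $\Lambda_t$ injectively into $K$ with Jacobian at least $2^{-d}M$. This gives the first bound. For $\theta\le1/2$, it is a bijection of $K$ with inverse Jacobian $1+O(\theta)$. It multiplies $1-\|x\|_K$ by a factor in $[1,2]$, and it moves the points of $\Lambda_{2t}$ by $O(\theta t)$. This gives the second bound.

\textbf{Step 2: decomposing $f$.} Fix a Lipschitz function $f_0$ on $K$ with $c/8\le f-f_0\le c/4$. Using a cutoff equal to $1$ on $\Lambda_{t/2}$ and to $0$ off $\Lambda_t$, write $f_0=h_0+b$. Here $h_0$ is as in Step 1 with $A$ independent of $t$, and $b\ge0$ is Lipschitz and supported in the interior of $K$. Fix $M$ large and $t=1/(4M)$, so that Step 1 gives $h_0$ a target at most $\frac c4\one_K$.

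Let $\eta\in(0,1]$, and choose a Lipschitz function $f_1\ge0$ on $K$ with $|f-f_1|\le\eta c/64$. With $e_\tau$ from \eqref{eq:S} for $g=f_1$, put $h_1:=(f_1-S_\tau f_1-e_\tau)_+$. This function vanishes off $\Lambda_{C_1\tau}$ and is within $2e_\tau$ of $f_1-S_\tau f_1$. It is as in Step 1, with $t=C_1\tau$ and $A$ independent of $\tau$. For $M$ large depending on $\eta$, and then $\tau$ small, Step 1 gives $h_1$ a target at most $\frac{\eta c}{4}\one_K$. Now
\begin{equation}\label{eq:decomp}
f=(1-\eta)S_\tau f+(1-\eta)h_1+\eta h_0+m+\eta b,
\end{equation}
where $m:=\eta(f-f_0)+(1-\eta)(f-S_\tau f-h_1)$. For small $\tau$ we have $|f-S_\tau f-h_1|\le\eta c/8$ on $K$, and hence $0\le m\le\eta c/2$.

\textbf{Step 3: the coupling.} Let $(X,Y)$ be any coupling of $P$ and $Q$. For the first term of \eqref{eq:decomp}, use the plan $(1-\eta)\mathrm{Law}(X_\tau,Y)$, whose target is $(1-\eta)Q$. For the next two terms, use Step 1. Let $m$ stay put. The targets of these last three plans add up to at most $\eta c\one_K\le\eta Q$. What remains of $\eta Q$ has the mass of $\eta b$, and we couple the two independently. Since $b$ is Lipschitz and supported in the interior of $K$, the outcome of this plan is supported in $K$ for small $\epsilon$, and differs from $\eta b$ by at most $C\eta\epsilon$.

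The sum of the five plans belongs to $\Pi(P,Q)$. By Lemma \ref{lem:smooth}(i) and \eqref{eq:layer}, its outcome for small $\epsilon$ is $(1+\epsilon s_\epsilon)f$, where $s_\epsilon$ is bounded uniformly in $\epsilon$ and
\begin{equation}\label{eq:score}
\limsup_{\epsilon\to0}\bigl\|s_\epsilon f-(1-\eta)\partial_tp_t|_{t=0}\bigr\|_{L^2(\mathrm{d}x)}\le C_\eta\sqrt\tau+C\eta.
\end{equation}
Here $C_\eta$ does not depend on $\tau$, and $C$ depends on neither $\tau$ nor $\eta$.

For any one such choice of parameters, Taylor's formula gives
\[
D(u)\le\liminf_{\epsilon\to0}\int us_\epsilon\dd P\le C'\sqrt{\Var_P(u)},
\]
with $C'$ independent of $u$. By Lemma \ref{lem:dual}, $\cI(P,Q)$ is finite and attained. Now take $(X,Y)$ to attain it, and choose first $\eta$ and then $\tau$ small. The proposition follows from \eqref{eq:score} and Lemma \ref{lem:smooth}(iii), because $f$ is bounded below on $K$.
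\end{proof}

\subsection{Proof of Lemma \ref{lem:repair}}
\begin{proof}
Apply Lemma \ref{lem:smooth} to a martingale coupling of $P$ and $Q'$. The plan $(1-\eta)\mathrm{Law}(X_\tau,Y)$ has source $(1-\eta)p_0$, target $(1-\eta)Q'$ and outcome $(1-\eta)p_\epsilon$. Put $\mu_t:=f-(1-\eta)p_t$, which has mass $\eta$. It remains to find a plan with source $\mu_0$, outcome $\mu_\epsilon$, and target at most $C_0\eta\one_{K^r}$.

By \eqref{eq:S} and Lemma \ref{lem:smooth}, we may choose $\tau$ and then $\epsilon_0$, independently of $Q'$, such that
\[
\mu_t\ge\tfrac12\eta\min_Kf\qquad\text{and}\qquad|q_t|\le\tfrac14r\eta\min_Kf\qquad\text{on }K,\text{ for }t\le\epsilon_0.
\]
Then $\mu_t$ solves the continuity equation with velocity $-(1-\eta)q_t/\mu_t$, whose norm is at most $r/2$. By the superposition principle \citep[Theorem 8.2.1]{AGS}, a weakly continuous nonnegative solution with bounded velocity consists of the time marginals of a measure on integral curves. So there is a coupling $(x,x'')$ of $\mu_0$ and $\mu_\epsilon$ with $|x''-x|\le r\epsilon/2$.

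Partition $K$ into the Voronoi cells of a maximal $r\epsilon/4$-separated subset of $K$. The cells have diameter at most $r\epsilon/2$. By convexity of $K$, they have volume at least $c_1\epsilon^d$, where $c_1=c_1(K,r)>0$. Given $(x,x'')$, draw $x'$ from $\mu_\epsilon$ conditioned on the cell of $x''$. Then $(x,x')$ is again a coupling of $\mu_0$ and $\mu_\epsilon$, and $|x'-x|\le r\epsilon$.

The densities $\mu_\epsilon$ are equicontinuous and bounded below on $K$, uniformly in $Q'$. After decreasing $\epsilon_0$, they vary by at most a factor $2$ on each cell. So the conditional density of $x'$ given $x$ is at most $2/(c_1\epsilon^d)$. The point $y:=x+(x'-x)/\epsilon$ therefore lies in $K^r$ and has conditional density at most $C_0:=2/c_1$. The joint distribution of $(x,y)$ is the required plan.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
The statements about $\cI=\cI(P,Q)$ are contained in Lemma \ref{lem:dual} and Proposition \ref{prop:lf}.

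\textbf{Upper bound.} If $\cI=0$, use the test $\phi\equiv\alpha$. Otherwise take a smooth $u$ with mean $0$ and variance $1$ under $P$, and with $D(u)>0$. All the distributions involved are supported in one compact set. Uniformly over $R\in\cA_\epsilon$, Taylor's formula gives
\[
\int u\dd R\ge\epsilon D(u)-C\epsilon^2,\qquad\Var_R(u)=1+O(\epsilon).
\]
Reject when $n^{-1/2}\sum_iu(X_i)>z_\alpha+n^{-1/4}$. By the Berry--Esseen theorem, this test has level $\alpha$ for large $n$, and its maximal Type II error has limit superior at most $\Phi(z_\alpha-\gamma D(u))$. By Lemma \ref{lem:dual}, $D(u)$ can be taken arbitrarily close to $\sqrt{\cI}$.

\textbf{Lower bound.} We may assume $\gamma<\infty$. Consider the simple alternatives $(1+\epsilon_ns_{\epsilon_n})P$ of Proposition \ref{prop:lf}. Every subsequence has a further subsequence along which $\int s_{\epsilon_n}^2\dd P\to v^2$, with $0\le v\le\sqrt{\cI+\delta}$. The functions $s_{\epsilon_n}$ are uniformly bounded and centered under $P$. So, under $H_0$, the log-likelihood ratio satisfies
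\[
\sum_{i=1}^n\log(1+\epsilon_ns_{\epsilon_n}(X_i))=\epsilon_n\sum_{i=1}^ns_{\epsilon_n}(X_i)-\frac{\gamma^2v^2}{2}+o_{\mathbb P}(1)\leadsto N\Bigl(-\frac{\gamma^2v^2}{2},\gamma^2v^2\Bigr).
\]
The Type II error of the Neyman--Pearson test therefore tends to $\Phi(z_\alpha-\gamma v)$. Hence $\liminf_n\beta_n(\epsilon_n)\ge\Phi(z_\alpha-\gamma\sqrt{\cI+\delta})$, and we let $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:strict}}
\begin{proof}
\textbf{Step 1: the order has a margin.} We claim that there is $\lambda\in(0,1/2]$ such that
\begin{equation}\label{eq:margin}
\int\varphi\dd P\le(1-\lambda)\int\varphi\dd Q\qquad\text{for all convex }\varphi\ge0\text{ with }\varphi(0)=0.
\end{equation}
Otherwise there are such functions $\varphi_k$ with $\int\varphi_k\dd Q=1$ and $\int\varphi_k\dd P\to1$. They are bounded in $L^1(K^{2r})$. By convexity they are uniformly bounded on $K^r$, so their subgradients at points of $K$ are uniformly bounded.

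Replace $\varphi_k$ by the supremum of its supporting affine functions at points of $K$. This leaves it unchanged on $K$, does not increase it elsewhere, and makes the sequence uniformly Lipschitz on $\R^d$. A subsequence converges locally uniformly to a convex $\varphi$ with $\int\varphi\dd Q\le1=\int\varphi\dd P$. By hypothesis, $\varphi$ is affine on $K$. It is nonnegative on $K$ and vanishes at the interior point $0$, so it vanishes on $K$. This contradicts $\int\varphi\dd P=1$.

Let $\mathcal H$ be the set of functions $h$ with $|h|\le c\lambda\one_{K^r}$, $\int h=0$ and $\int yh(y)\dd y=0$. For $h\in\mathcal H$ we have $Q+h\ge(1-\lambda)Q$. Subtracting a supporting affine function at $0$ from a given convex function, and applying \eqref{eq:margin}, we obtain $P\preceq Q+h$.

\textbf{Step 2: iteration.} Fix $\eta\in(0,1)$ with $\eta(C_0+\max f)\le c\lambda/2$, and a ball $B$ containing the support of $Q$. Let $\epsilon\le\epsilon_0$ as in Lemma \ref{lem:repair}. For $h\in\mathcal H$, the measure $Q'=(Q+h-\eta P)/(1-\eta)$ is a probability measure on $B$ with $Q'\succeq P$. By Lemma \ref{lem:repair}, the pair
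\[
\bigl(P,\ Q+h-\tfrac12h'\bigr),\qquad h':=2(\eta f-e),
\]
is invisible. By \eqref{eq:necessary}, $h'$ has zero mass and zero first moment. By the choice of $\eta$, it belongs to $\mathcal H$. Start from $h_0=0$ and put $h_{k+1}=h_k'$. Then
\[
\sum_{k\ge0}2^{-k-1}\bigl(Q+h_k-\tfrac12h_{k+1}\bigr)=Q,
\]
so $(P,Q)$ is invisible.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Assume $I_F=[0,1]$. Since $T$ is nondecreasing and Lipschitz and $f$ is bounded below, $Q\ge c\one_{I_G}$ for some $c>0$. Part (ii) is thus a case of Theorem \ref{thm:minimax}.

\textbf{Part (i).} The converse is \eqref{eq:necessary}, and $P\in\cA_\epsilon$ clearly gives $\beta_n(\epsilon)=1-\alpha$. Suppose $P\preceq Q$, and let $U=V_Q-V_P\ge0$. We write $(P,Q)$ as a finite sum of pairs, each of which is invisible for small $\epsilon$.

For convex $\varphi$ we have $\int\varphi\dd(Q-P)=\int U\dd\varphi''$. So on the line, the strictness condition of Theorem \ref{thm:strict} holds whenever the potential is positive on the support of the source. Also, $U(0)>0$ forces $I_G$ to extend to the left of $0$, and $U(1)>0$ forces it to extend to the right of $1$. Hence, if $U>0$ on $[0,1]$, Theorem \ref{thm:strict} applies directly.

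Otherwise, let $z_-\le z_+$ be the smallest and largest zeros of $U$ in $[0,1]$. A martingale coupling moves no mass across a zero $z$ of $U$, by the equality case of Jensen's inequality for $(z-\cdot)_+$. Restrict such a coupling to $x<z_-$, to $z_-<x<z_+$, and to $x>z_+$. This splits $(P,Q)$ into at most three pairs in convex order. Their targets are supported in $(-\infty,z_-]$, $[z_-,z_+]$ and $[z_+,\infty)$, and agree with $Q$ in the interiors of these intervals. Proposition \ref{prop:interval} covers the middle pair. By symmetry, it remains to treat the last one.

Translate $z_+$ to $0$, and reuse the letters $P,Q,U$ for this pair. Now $P=f\one_{[0,\ell]}$ and $U>0$ on $(0,\ell]$. The measure $Q$ is supported in $[0,\infty)$, has mass at most $1$, and satisfies $Q\ge c\one_{[0,\ell+r]}$ for some $r>0$. We separate the part of the pair near $0$ from the rest.

\emph{Setting aside a reserve.} Let $\kappa=\frac14\min\{c,\min f\}$, and choose $t\in(0,\ell/4)$ with $\kappa(\ell/2-2t)^2>4t$. Let $\psi(x)=a(x-t/2)_+^3\zeta(x)$, where $\zeta\ge0$ is smooth, equals $1$ on $(-\infty,\ell/2]$, and vanishes on $[\ell,\infty)$. Take $a>0$ so small that $\psi\le U$ and $|\psi''|\le\kappa/2$. Put
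\[
g:=P-2\kappa\one_{[0,\ell]},\qquad\nu:=Q-2\kappa\one_{[0,\ell]}-\psi''.
\]
Then $g\ge0$, $\nu\ge\kappa\one_{[0,\ell+r]}$ and $V_\nu-V_g=U-\psi\ge0$. Let $\chi\colon\R\to[0,1]$ be continuous, equal to $1$ on $[0,t]$ and to $0$ on $[2t,\infty)$. We claim that $\nu=\nu_1+\nu_2$ for nonnegative measures satisfying
\begin{equation}\label{eq:shadow}
\chi g\preceq\nu_1,\qquad(1-\chi)g\preceq\nu_2,\qquad\operatorname{supp}\nu_1\subset[0,\ell/2].
\end{equation}

\emph{Proof of the claim.} We use the shadow construction of \citet{BHN}. Let $H=V_\nu-V_{\chi g}$, and let $\underline H$ be its greatest convex minorant. Then $H\ge\underline H\ge V_{(1-\chi)g}\ge0$, and all three functions vanish on $(-\infty,0]$.

On $(2t,\infty)$ we have $H''=\nu$, so $H$ is convex there. If $L$ is a tangent line to $H$ at a point $x\ge\ell/2$, then
\[
L(2t)\le H(2t)-\tfrac\kappa2(\ell/2-2t)^2<0\le L(x),
\]
because $H(2t)\le V_\nu(2t)\le2t$. So $L$ is negative on $(-\infty,2t]$, and $L\le H$ everywhere. Hence $\underline H=H$ on $[\ell/2,\infty)$.

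The function $W:=V_\nu-\underline H$ is convex. Indeed, near a point where $\underline H<H$, the function $\underline H$ is affine, so $W$ is locally convex. At a point where $\underline H=H$, the convex function $V_{\chi g}$ touches $W$ from below. Thus $W$ is continuous and has a local supporting line at every point, which implies convexity.

Set $\nu_1=W''$ and $\nu_2=\underline H''$. We have $V_{\nu_1}=W\ge V_{\chi g}$, with equality on $[\ell/2,\infty)$, where $V_{\chi g}$ is affine. We also have $V_{\nu_2}=\underline H\ge V_{(1-\chi)g}$, with difference $U-\psi$ on $[\ell/2,\infty)$. This proves \eqref{eq:shadow}.

\emph{Conclusion.} The pair $(P,Q)$ is the sum of the three pairs
\begin{gather*}
\bigl(\kappa\one_{[0,t]},\ \kappa\one_{[0,t]}\bigr),\qquad
\bigl(\chi g+\kappa\one_{[0,\ell]},\ \nu_1+\kappa\one_{[0,\ell]}\bigr),\\
\bigl((1-\chi)g+\kappa\one_{[t,\ell]},\ \nu_2+\kappa\one_{[t,\ell]}+\psi''\bigr).
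\end{gather*}
The first stays put. Proposition \ref{prop:interval} applies to the second, on $[0,\ell]$. In the third, the source has a continuous positive density on $[t,\ell]$ and vanishes elsewhere. The target is nonnegative, because $\psi''\ge0$ to the left of $t$. It dominates a positive multiple of Lebesgue measure on $[3t/4,\ell+r]$. The potential is at least $\psi$, hence positive on $[t,\ell/2]$, and it equals $U$ on $[\ell/2,\infty)$. So Theorem \ref{thm:strict} applies to the third pair, which completes part (i).

\textbf{Part (iii).} Write $I_G=[a,b]$. By reflection, assume $a>0$. Every $R\in\cA_\epsilon$ gives zero mass to $[0,\epsilon a)$. The test that rejects when no observation falls in this interval has Type II error $0$. Its Type I error is $(1-P[0,\epsilon a))^n$, which tends to $0$ if $n\epsilon\to\infty$.

For the lower bound, let $a<b$. It suffices to find an element of $\cA_\epsilon$ within $O(\epsilon)$ of $P$ in total variation, since the $n$-fold products are then within $O(n\epsilon)$. For a small $\eta>0$, write $f=f_0+f_1$ on $[0,1]$, with $f_0\ge0$ Lipschitz and $|f_1-\eta|\le\eta^2$. Extend $f_1$ by the constant $\eta$, and let $F_1$ be a primitive of the extension. Let $\xi$ be uniform on the middle third of $[a,b]$. For $x$ distributed according to $f_1\one_{[0,1]}$, independently of $\xi$, define $x'$ and $y$ by
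\[
F_1(x')=F_1(x)+\epsilon\eta(\xi-x),\qquad y=x+(x'-x)/\epsilon.
\]
Then $y=\xi+O(\eta)$ and $\partial y/\partial\xi=\eta/f_1(x')\ge1/2$. For small $\eta$, the target of this plan is therefore at most $C\eta\one_{[a,b]}\le Q$. Given $\xi$, we have $|x'-x|\le C\epsilon$ and $f_1(x')\dd x'=(f_1(x)-\epsilon\eta)\dd x$. So the outcome is within $O(\epsilon)$ of $f_1\one_{[0,1]}$ in total variation. Finally, couple $f_0\one_{[0,1]}$ independently with the rest of $Q$. This density has bounded variation, so its outcome also differs from it by $O(\epsilon)$ in total variation.
\end{proof}

\subsection{Proof of Proposition \ref{prop:concave}}
\begin{proof}
Since $T(0)=0$ and $T(1)=1$, integration by parts gives the formula for $s_T$, which is bounded.

Let $s$ be the score of any coupling, and let $u$ be smooth and concave. As $u'$ is nonincreasing, the rearrangement inequality shows that the monotone coupling minimizes $\E[u'(X)Y]$. Thus $\int us\dd P\ge\int us_T\dd P$. If $s_T$ is concave, we may let $u\to s_T$ in $L^2(P)$. The Cauchy--Schwarz inequality then gives $\int s^2\dd P\ge\int s_T^2\dd P$.

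Conversely, let $\psi\ge0$ be smooth with compact support in $(0,1)$. For small $\lambda>0$, the map $T_\lambda:=T+\lambda\psi'/f$ is increasing, and
\[
\int_0^xT_\lambda\dd P=\int_0^xT\dd P+\lambda\psi(x).
\]
By the quantile form of the convex order, $(T_\lambda)_\#P\preceq Q$. Strassen's theorem then provides a coupling of $P$ and $Q$ with $\E[Y\mid X]=T_\lambda(X)$. Its score is $s_T-\lambda\psi''/f$, whose squared norm is
\[
\int s_T^2\dd P-2\lambda\int_0^1s_T\psi''\dd x+O(\lambda^2).
\]
If the monotone coupling attains $\cI(P,Q)$, it follows that $\int_0^1s_T\psi''\dd x\le0$ for all such $\psi$. Hence $s_T$ agrees almost everywhere with a concave function.
\end{proof}

\end{document}
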